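# Convergence of the Approximating Procedure for the Principal Eigenvalue of the Discrete $p$-Laplacian on the Half-Line

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the approximating procedure of Chen, Wang and Zhang for the principal eigenvalue $\lambda_p$ of the weighted $p$-Laplacian on $\{0,1,\dots,N\}$, where $1<p<\infty$. Li proved its convergence for finite $N$ and left $N=\infty$ open. We prove that, whenever $\lambda_p>0$, the procedure with its standard initial function converges with relative error at most $C_p\sqrt{\log n/n}$, uniformly in the weights and in $N\le\infty$. No exponent larger than $1/2$ is valid for all $p$: for each $p\ne2$ the worst-case error is at least $n^{-a_p-o(1)}$, where $a_p<2/3$ and $a_p\to1/2$ as $p\to1$ or $p\to\infty$. For any positive initial function whose first estimate is finite, we identify the limit of the procedure and give an error bound with a best possible constant.

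**Keywords** Principal eigenvalue, weighted $p$-Laplacian, Hardy inequality, approximation theorem, inverse iteration

**MSC** 34L15, 39A12, 47J25, 60J27, 65F15

## 1 Introduction

Chen, Wang and Zhang [8] gave an iterative procedure that bounds the principal eigenvalue of the discrete weighted $p$-Laplacian from both sides. It extends Chen's procedure for $p=2$ [6, 7]. Li [12] showed that the bounds converge to the eigenvalue on a finite state space, and asked whether they do so on an infinite one. We answer this question for every $p>1$.

We first fix the notation. Let $E=\{k\in\mathbb Z_+:k<N+1\}$ with $N\le\infty$, and let $\mu,\nu$ be positive sequences on $E$. Put $p^*=p/(p-1)$, $\hat\nu_j=\nu_j^{1-p^*}$ and $\varphi_i=\hat\nu[i,N]=\sum_{j=i}^N\hat\nu_j$. With $\nu_{-1}=0$, and with $f_{N+1}=0$ if $N<\infty$, define
$$\Omega_pf(k)=\nu_k|f_{k+1}-f_k|^{p-2}(f_{k+1}-f_k)-\nu_{k-1}|f_k-f_{k-1}|^{p-2}(f_k-f_{k-1}),$$
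$$D_p(f)=\sum_{k\in E}\nu_k|f_k-f_{k+1}|^p,\qquad \sigma_p=\sup_{i\in E}\mu[0,i]\,\varphi_i^{p-1}.$$
The principal eigenvalue $\lambda_p$ is the infimum of $D_p(f)/\mu(|f|^p)$ over finitely supported $f\neq0$. Thus $1/\lambda_p$ is the optimal constant in a weighted Hardy inequality. Set
$$Tf(i)=\sum_{j=i}^N\hat\nu_j\Big(\sum_{k=0}^j\mu_kf_k^{p-1}\Big)^{p^*-1}\quad(f\ge0),\qquad I\!I(f)=(Tf/f)^{p-1}\quad(f>0).$$
When $Tf$ is finite, $-\Omega_pTf=\mu f^{p-1}$. Call $f>0$ *admissible* if $\sup I\!I(f)<\infty$. The procedure started from an admissible $f$ is
$$f^{(n)}=T^{n-1}f,\qquad \delta_n=\sup_{i\in E}I\!I_i(f^{(n)}),\qquad \delta_n'=\inf_{i\in E}I\!I_i(f^{(n)}).$$
Since $T$ is order preserving and homogeneous of degree one, $\delta_n'$ increases and $\delta_n$ decreases to a limit $\delta_\infty$. The *standard initial function* is $f=\varphi^{1/p^*}$.

For finite $M\in E$, let $T_M$ and $\lambda_p^{(M)}$ be defined with $M$ in place of $N$. Put $f^{(n,\ell,M)}=T_M^{n-1}\hat\nu[\cdot\vee\ell,M]$ on $\{0,\dots,M\}$, extended by zero. The localized sequences of [8] are
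$$\delta_n^*=\sup_{\ell<M}\min_{i\le M}\Big(\frac{f_i^{(n+1,\ell,M)}}{f_i^{(n,\ell,M)}}\Big)^{p-1},\qquad \bar\delta_n=\sup_{\ell<M}\frac{\mu\big((f^{(n,\ell,M)})^p\big)}{D_p(f^{(n,\ell,M)})}.$$
The first of these is denoted by $\delta_n'$ in [8]. We shall use the following known results.

**Theorem 1.** (1) [8; Theorems 2.1, 2.3, 2.4 and §3] *We have $\lambda_p>0$ if and only if $\sigma_p<\infty$. In that case $\sigma_p\le1/\lambda_p\le\sup I\!I(f)$ for all $f>0$, the sequence $\delta_n^*$ increases, and $\delta_n^*\le\bar\delta_{n+1}\le1/\lambda_p$. Moreover, $\lambda_p^{(M)}\downarrow\lambda_p$. If $N<\infty$, there is a positive eigenfunction $g$, and $I\!I(g)\equiv1/\lambda_p$.*

(2) [12; Theorem 2] *If $N<\infty$ and $f>0$, then $\delta_n$ decreases to $1/\lambda_p$, while $\delta_n'$ and $\mu((f^{(n)})^p)/D_p(f^{(n)})$ increase to $1/\lambda_p$.*

The main open question of [12] is whether $\delta_\infty=1/\lambda_p$ for $N=\infty$ and the standard initial function. That paper also raises the convergence of $\delta_n^*$ and the monotonicity of $\bar\delta_n$.

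Our first result extends the convergence of $\delta_n$ in Theorem 1(2) to $N\le\infty$ and makes it quantitative. Write
$$\beta=\max\{1,p-1\},\qquad \Delta(f,h)=(p-1)\log\big(\sup(f/h)\,\sup(h/f)\big).$$
Thus $\Delta/(p-1)$ is Hilbert's projective distance.

**Theorem 2.** *Let $1<p<\infty$ and $N\le\infty$, and let $f$ be admissible.*

(1) *For each $i\in E$, the sequence $n^\beta I\!I_i(f^{(n+2)})$, $n\ge1$, is nondecreasing.*

(2) *If $h>0$ and $\Delta=\Delta(f,h)<\infty$, then for $n\ge1$,*
$$\delta_{n+2}\le e^{\sqrt{2\beta\Delta/n}}\,\sup I\!I(h),\qquad \delta_{n+2}'\ge e^{-\sqrt{2\beta\Delta/n}-\Delta/n}\,\inf I\!I(h).$$
*For each $p$, the constant $2\beta$ cannot be lowered in either inequality, even among finite problems with $h=g$, where $I\!I(h)\equiv1/\lambda_p$.*

(3) *$\delta_\infty=\inf\{\sup I\!I(h):h>0,\ \Delta(f,h)<\infty\}$.*

For $N=\infty$ the limit does depend on $f$ (Example 5). The next theorem shows that the standard initial function always gives the right limit, and it answers the three questions of [12]. Below, $C_p$ denotes constants depending only on $p$.

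**Theorem 3.** *Let $1<p<\infty$, $N\le\infty$, $\sigma_p<\infty$ and $f=\varphi^{1/p^*}$.*

(1) *We have $\delta_\infty=1/\lambda_p$. More precisely,*
$$1\le\lambda_p\delta_n\le1+C_p\sqrt{\log n/n},\qquad n\ge2.$$

(2) *For each $i\in E$, $I\!I_i(f^{(n)})\to1/\lambda_p$. The functions $f^{(n)}/f_0^{(n)}$ converge pointwise to a positive solution of $-\Omega_pg=\lambda_p\mu g^{p-1}$.*

(3) *If $N=\infty$, then $\bar\delta_n$ is nondecreasing and*
$$1-C_p\sqrt{\log n/n}\le\lambda_p\delta_n^*\le\lambda_p\bar\delta_{n+1}\le1,\qquad n\ge2.$$

No exponent larger than $1/2$ is valid in part (1) for all $p$.

**Theorem 4.** *For each $p\in(1,\infty)\setminus\{2\}$ there is a number $a_p\in(1/2,2/3)$, given in (8), with the following property. If $a>a_p$ and $n$ is sufficiently large, there are weights on $\{0,\dots,n\}$ for which the standard initial function gives*
$$\lambda_p\delta_n\ge1+n^{-a}.$$
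*Moreover, $a_p\to1/2$ as $p\to1$ and as $p\to\infty$.*

For fixed $p\ne2$ the optimal exponent therefore lies in $[1/2,a_p]$. We do not determine its value.

The procedure is a form of inverse iteration, which was studied for the $p$-Laplacian by Biezuner, Ercole and Martins [3] and by Hynd and Lindgren [11], and abstractly by Ercole [10]. These works, like [12], rely on compactness, which we do not assume. For finite $N$ the procedure is also Boyd's power method [4] for the Hardy matrix. The analysis of that method by Bhaskara and Vijayaraghavan [2] gives bounds that grow with the dimension; see [13] for recent algorithms of a different kind.

Some of our ideas have earlier counterparts. Theorem 2(1) is a one-sided estimate in the spirit of Aronson and Bénilan [1]. For $p=2$ it follows from the log-convexity of the time moments of the semigroup, and for general $p$ we use a maximum principle instead. Controlling one step of an iteration by its long-run growth goes back to Reich and Shafrir [14] for firmly nonexpansive maps; see [5] for sharp rates of order $n^{-1/2}$ for averaged maps. Proposition 10 uses a standard argument for on-diagonal heat kernel lower bounds, as in [9].

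## 2 Examples

**Example 5.** Let $N=\infty$, $a>1$, $\mu_k=a^k$ and $\nu_k=a^{k+1}$. Take $f_k=\vartheta^k$ with $a^{1-p^*}<\vartheta<1$. Summing geometric series gives
$$I\!I(f)\le c(\vartheta):=(1-\vartheta)^{1-p}(a-\vartheta^{1-p})^{-1}.$$
It also gives $I\!I_i(h)\to c(\vartheta)$ as $i\to\infty$ whenever $h_i/\vartheta^i$ has a positive finite limit. By induction, $\delta_n=c(\vartheta)$ for every $n$.

The function $c$ has its unique minimum at $\vartheta=a^{-1/p}$, which corresponds to the standard initial function. Hence $\lambda_p=(a^{1/p}-1)^p$ by Theorem 3, and every other $\vartheta$ gives a wrong limit. So Theorem 1(2) does not carry over unchanged to $N=\infty$.

The remaining examples use a change of variables. Let $N<\infty$ and scale $\mu$ so that $\lambda_p=1$ and $Tg=g$. Put
$$G_i=\sum_{k\le i}\mu_kg_k^{p-1},\qquad \alpha_i=\frac{g_{i+1}}{g_i},\qquad\gamma_i=\frac{G_{i-1}}{G_i},\qquad m_i=g_iG_i.$$
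Then $\alpha_N=\gamma_0=0$ and $m_i\alpha_i=m_{i+1}\gamma_{i+1}$. Define two Markov operators:
$$\begin{aligned}A\psi(i)&=g_i^{-1}\sum_{j\ge i}(g_j-g_{j+1})\psi_j=(1-\alpha_i)\psi_i+\alpha_iA\psi(i+1),\\ B\psi(i)&=G_i^{-1}\sum_{k\le i}(G_k-G_{k-1})\psi_k=(1-\gamma_i)\psi_i+\gamma_iB\psi(i-1).\end{aligned}\tag{1}$$
Since $g_j-g_{j+1}=\hat\nu_jG_j^{p^*-1}$, we have
$$S\chi:=T(g\chi)/g=A\big[(B\chi^{p-1})^{p^*-1}\big].\tag{2}$$

Every choice of $\alpha_0,\dots,\alpha_{N-1},\gamma_1,\dots,\gamma_N\in(0,1)$ occurs. Indeed, take positive $g,G$ with these ratios and set $\mu_i=(G_i-G_{i-1})g_i^{1-p}$ and $\hat\nu_i=(g_i-g_{i+1})G_i^{1-p^*}$. Then $Tg=g$, so $\lambda_p=1$ by Theorem 1(2).

**Example 6** (Sharpness of $2\beta$). Let $p\ge2$, $d>0$ and $0<t<N$. Take $\alpha_i=1-t/N$ for $i<N$ and $f=g\chi$ with $\chi=1+(e^d-1)\mathbb 1_{\{N\}}$. Then $\Delta=\Delta(f,g)=\beta d$.

As all $\gamma_i\to0$, we have $S^n\chi\to A^n\chi$. The number $A^n\mathbb 1_{\{N\}}(0)$ is the probability that fewer than $n$ failures precede the $N$th success, in trials with failure probability $t/N$. Letting $N\to\infty$ next, we get
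$$I\!I_0(f^{(n+1)})\longrightarrow\Big(1+\frac{(e^d-1)\,\mathbb P(\Pi=n)}{1+(e^d-1)\,\mathbb P(\Pi<n)}\Big)^{\beta},$$
where $\Pi$ is Poisson with mean $t$. Take $t=n+z\sqrt n$. As $n\to\infty$, $\sqrt n$ times the logarithm of the right side tends to
$$\frac{\beta(e^d-1)\Phi'(z)}{1+(e^d-1)\Phi(-z)},$$
where $\Phi$ is the standard normal distribution function. For $z=c\sqrt{2d}$ with $0<c<1$, this is asymptotic to $\beta z=c\sqrt{2\beta\Delta}$ as $d\to\infty$. Hence $2\beta$ is optimal in the bound for $\delta_n$.

The choice $\chi=e^d-(e^d-1)\mathbb 1_{\{N\}}$, $t=n-z\sqrt n$ gives the same limit with the opposite sign, which settles the bound for $\delta_n'$. For $p<2$, take $\gamma_i=1-t/N$ and let $\alpha_i\to0$. Then $(S^n\chi)^{p-1}\to B^n\chi^{p-1}$, and the reflected computation applies to $\chi^{p-1}$, with $\beta=1$ and $d=\Delta$.

## 3 Proofs of the main results in Section 1

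Put $q=\min\{1,p-1\}$, so that $q\beta=p-1$. Minkowski's inequality, applied to the inner sum of $T$ if $p\ge2$ and to the outer sum if $p<2$, gives
$$f^q\le\sum_lf_l^q\quad\Longrightarrow\quad(Tf)^q\le\sum_l(Tf_l)^q\tag{3}$$
for nonnegative functions $f,f_1,f_2,\dots$. If $N=\infty$ and nonnegative functions $f_M$ increase to $f$, then $T_M^nf_M\uparrow T^nf$ pointwise, by monotone convergence. We refer to this as truncation.

We begin with Theorem 2(1).

**Proposition 7.** *Let $f$ be admissible and $J_n=I\!I(f^{(n+2)})$. Then $J_{n+1}\ge\big(\frac n{n+1}\big)^\beta J_n$ on $E$ for $n\ge1$.*

**Proof.** By truncation we may assume $N<\infty$. Write $u_n=T^nf$, so that $J_{n+1}/J_n=(u_{n+3}u_{n+1}/u_{n+2}^2)^{p-1}$.

(a) Let $p\ge2$ and $c_n=\min u_{n+1}u_{n-1}/u_n^2$. It suffices to prove that $c_n\ge(n-1)/n$, which is clear for $n=1$. For $n\ge2$, let the minimum be attained at $x$, and put
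$$a=\frac{u_n(x)}{u_{n+1}(x)},\qquad b=\frac{u_n(x)}{u_{n-1}(x)},\qquad v=au_{n+1}+bu_{n-1}.$$
Then $ab=1/c_n$. Hence $v\ge2\sqrt{ab\,u_{n+1}u_{n-1}}\ge2u_n$, with equality at $x$. It follows that
$$-\Omega_pv(x)\le-\Omega_p(2u_n)(x)=\mu_x\big(2u_{n-1}(x)\big)^{p-1}.$$

Let $\|\cdot\|_j$ be the $L^{p-1}(\mu)$-norm on $\{0,\dots,j\}$, and let $\|\cdot\|_{-1}=0$. Then
$$\nu_j(v_j-v_{j+1})^{p-1}=\big(a\|u_n\|_j+b\|u_{n-2}\|_j\big)^{p-1}.$$
For any $u\ge0$, the number $\|u\|_x$ is the $\ell^{p-1}$-norm of the pair $(\|u\|_{x-1},\mu_x^{p^*-1}u(x))$. Minkowski's inequality in $\mathbb R^2$ therefore yields
$$-\Omega_pv(x)\ge\mu_x\big(au_n(x)+bu_{n-2}(x)\big)^{p-1}.$$
Comparing the two bounds, we obtain
$$2\ge\frac{au_n(x)+bu_{n-2}(x)}{u_{n-1}(x)}\ge\frac1{c_n}+c_{n-1}.$$
The claim follows by induction.

(b) Let $p<2$ and $F_n(j)=\sum_{k\le j}\mu_ku_n(k)^{p-1}$. Then
$$F_{n+1}(j)=\sum_{k\le j}\mu_k\Big(\sum_{l\ge k}\hat\nu_lF_n(l)^{p^*-1}\Big)^{p-1}.$$
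After the reflection $j\mapsto N-j$, this is our iteration with exponent $p^*>2$ and with $\mu$ and $\hat\nu$ exchanged. By (a), $F_{n+2}F_n\ge\frac n{n+1}F_{n+1}^2$. Since $u_{n+1}(i)=\sum_{j\ge i}\hat\nu_jF_n(j)^{p^*-1}$, the Cauchy–Schwarz inequality gives $u_{n+3}u_{n+1}\ge(\frac n{n+1})^{p^*-1}u_{n+2}^2$. ∎

This turns a bound for $k$ steps into a bound for one step.

**Lemma 8.** *Let $f$ be admissible, $n,k\ge1$, $\rho>0$ and $\Delta\ge0$.*

(1) *If $(T^kf/f)^{p-1}\le e^\Delta\rho^k$, then $\displaystyle\log\frac{\delta_{n+2}}\rho\le\frac\Delta k+\frac{\beta(k-1)}{2n}$.*

(2) *If $(T^kf/f)^{p-1}\ge e^{-\Delta}\rho^k$ and $k\le n$, then $\displaystyle\log\frac\rho{\delta_{n+2}'}\le\frac\Delta k+\frac{\beta(k-1)}{2(n-k+1)}$.*

**Proof.** Each hypothesis passes from $f$ to all its iterates. So it bounds the product of any $k$ consecutive terms of $(J_n)$, at every point of $E$. For $0\le j<k$, Proposition 7 gives $J_{n+j}\ge J_ne^{-\beta j/n}$ and, if $k\le n$, also $J_{n-j}\le J_ne^{\beta j/(n-k+1)}$. Multiply over $j$. ∎

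**Proof of Theorem 2.** Part (1) is Proposition 7. For part (2), comparison with multiples of $h$ gives
$$e^{-\Delta}\big(\inf I\!I(h)\big)^k\le(T^kf/f)^{p-1}\le e^\Delta\big(\sup I\!I(h)\big)^k,\qquad k\ge1.$$
If $\Delta=0$, use Lemma 8 with $k=1$. Otherwise put $z=\sqrt{2\Delta/(\beta n)}$, and take $k=\lceil nz\rceil$ in Lemma 8(1) and $k=\lceil nz/(1+z)\rceil$ in Lemma 8(2). The resulting bounds are at most $\beta z$ and $\beta z+\Delta/n$, as required. Sharpness was shown in Example 6.

In part (3), the inequality "$\le$" follows from part (2). Conversely, let $\rho>\delta_\infty^{p^*-1}$ and define $h$ by $h^q=\sum_{n\ge0}(\rho^{-n}T^nf)^q$. Since $T^nf\le(\delta_1\cdots\delta_n)^{p^*-1}f$, we have $f\le h\le Cf$ for some finite $C$. By (3), $Th\le\rho h$, that is, $\sup I\!I(h)\le\rho^{p-1}$. ∎

Next we show that the iterates of the standard initial function grow at the correct exponential rate, up to a universal polynomial factor.

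**Proposition 9.** *If $\sigma_p<\infty$ and $f=\varphi^{1/p^*}$, then $T^kf\le C_pk^{1/p}\lambda_p^{k(1-p^*)}f$ for $k\ge1$. In particular, $f$ is admissible.*

**Proof.** By truncation and $\lambda_p^{(M)}\ge\lambda_p$, we may assume $N<\infty$. Scale $\mu$ so that $\lambda_p=1$. Then $\sigma_p\le1$, and so
$$\mu\{i:\varphi_i\ge t\}\le t^{1-p},\qquad t>0.\tag{4}$$

(a) Let $0<\zeta<1$ and $b=\zeta(p-1)$. By (4),
$$\sum_{l\le j}\mu_l\varphi_l^b\le\int_0^\infty bt^{b-1}(t\vee\varphi_j)^{1-p}\,dt=\frac{\varphi_j^{(\zeta-1)(p-1)}}{1-\zeta}.$$
Also $\sum_{j\ge i}\hat\nu_j\varphi_j^{\zeta-1}\le\varphi_i^\zeta/\zeta$. Hence $T\varphi^\zeta\le\zeta^{-1}(1-\zeta)^{1-p^*}\varphi^\zeta$. Put $\varepsilon=1/(pp^*)$, and let $K>1$ be the larger of these constants for $\zeta=1/p^*\pm\varepsilon$.

(b) Let $\|\cdot\|$ be the $L^p(\mu)$-norm. If $h\ge0$ and $v=Th$, summation by parts gives
$$\|v\|^p\le D_p(v)=\mu(h^{p-1}v)\le\|h\|^{p-1}\|v\|.$$
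Thus $\|v\|\le D_p(v)^{1/p}\le\|h\|$. Hölder's inequality also gives $v\le D_p(v)^{1/p}\varphi^{1/p^*}$. Therefore $T^kh\le\|h\|f$ for all $k\ge1$.

(c) Fix $x\in E$, and put
$$L=\varepsilon^{-1}k\log K,\qquad W=\{i:|\log(\varphi_i/\varphi_x)|\le L\},\qquad f_\pm=K^{-k}(\varphi/\varphi_x)^{\pm\varepsilon}f.$$
Then $f\le\max\{f\mathbb 1_W,f_+,f_-\}$. By (a), $T^kf_\pm(x)\le f_x$. By (4),
$$\|f\mathbb 1_W\|^p\le\int_0^{e^L\varphi_x}(p-1)t^{p-2}(t\vee e^{-L}\varphi_x)^{1-p}\,dt=1+2(p-1)L.$$
Now (3) and (b) give $(T^kf(x)/f_x)^q\le(1+2(p-1)L)^{q/p}+2$. ∎

For the opposite estimate we return to (1) and (2). Let $P=AB$ and $\pi_i=(1-\gamma_i)m_i$. Exchanging the order of summation gives
$$\sum_i\pi_i\chi_iP\psi(i)=\sum_j(g_j-g_{j+1})G_j\,B\chi(j)\,B\psi(j).$$
So the Markov operator $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$. The map $S$ is a composition of power means of orders $p-1$ and $1$. Hence, for $\chi\ge0$,
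$$(P^n\chi^q)^{1/q}\le S^n\chi\le(P^n\chi^\beta)^{1/\beta}.\tag{5}$$

**Proposition 10.** *Let $N<\infty$. There is $\ell\in E$ such that $h=\varphi_{\cdot\vee\ell}$ satisfies $(T^kh(\ell)/h_\ell)^{p-1}\ge(40k)^{-\beta}\lambda_p^{-k}$ for all $k\ge1$.*

**Proof.** Assume $\lambda_p=1$, and let $\ell$ maximize $m$. Put $\psi=(G_\ell/G)\mathbb 1_{\ge\ell}$ and $\chi=A\psi^{p^*-1}$. Then $g\chi$ is a multiple of $h$, and $\psi,\chi\le1$. By Jensen's inequality and $q(p^*-1)\le1$,
$$\chi^q\ge A\psi=(m_\ell/\pi_\ell)P(\cdot,\ell).$$
Since $P$ is positive semidefinite, $P^n(\ell,\ell)$ is nonincreasing in $n$. So (5), reversibility and the Cauchy–Schwarz inequality give, for any nonempty $W\subset E$,
$$\big(S^k\chi(\ell)\big)^q\ge\frac{m_\ell}{\pi_\ell}P^{2k}(\ell,\ell)=m_\ell\sum_j\frac{P^k(\ell,j)^2}{\pi_j}\ge\frac{m_\ell P^k(\ell,W)^2}{\pi(W)}.\tag{6}$$

Take $W=\{j:g_j\ge4^{-k-2}g_\ell,\ G_j\ge4^{-k-2}G_\ell\}$. This is an interval $[a,b]$ containing $\ell$. Comparison with an integral gives $Ag^{-1/2}\le2g^{-1/2}$ and $BG^{-1/2}\le2G^{-1/2}$. Monotonicity gives $Bg^{-1/2}\le g^{-1/2}$ and $AG^{-1/2}\le G^{-1/2}$. Thus $P^k$ increases $g^{-1/2}$ and $G^{-1/2}$ by a factor of at most $2^k$. By Markov's inequality, $P^k(\ell,W)\ge1/2$.

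Using $\pi_j=m_j-m_{j-1}\alpha_{j-1}$ for $j>\ell$, we find
$$\pi(W)=\sum_{j=a}^\ell m_j(1-\gamma_j)+m_b-m_\ell+\sum_{j=\ell}^{b-1}m_j(1-\alpha_j)\le m_\ell\Big(1+\log\frac{G_\ell}{G_a}+\log\frac{g_\ell}{g_b}\Big)\le10k\,m_\ell.$$
So the right side of (6) is at least $1/(40k)$. Since $\chi_\ell\le1$, the assertion follows. ∎

**Proof of Theorem 3.** (1) Apply Proposition 9 and Lemma 8(1) with $\rho=1/\lambda_p$ and $k=\lceil\sqrt{n\log n}\,\rceil$. Here $\Delta\le C_p\log n$, which gives the bound for large $n$. Small $n$ are covered by $\lambda_p\delta_1\le C_p$.

(2) Fix $i$ and put $b_n=\log(\lambda_pJ_n(i))$. By part (1), $\limsup b_n\le0$. Compare $f$ with a small multiple of the positive eigenfunction of $T_M$, and let $M\uparrow N$. This gives
$$\liminf_{n\to\infty}\frac1n\sum_{l=1}^nb_l\ge0.\tag{7}$$
Suppose that $b_n\le-2\varepsilon<0$ for infinitely many $n$. For these $n$, Proposition 7 gives $b_l\le-\varepsilon$ whenever $ne^{-\varepsilon/\beta}\le l\le n$. Together with $\limsup b_l\le0$, this contradicts (7). Hence $b_n\to0$.

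The function $v=f^{(n+1)}/f_0^{(n+1)}$ satisfies $v_0=1$ and
$$v_i-v_{i+1}=\hat\nu_i\Big(\sum_{k\le i}\frac{\mu_kv_k^{p-1}}{I\!I_k(f^{(n)})}\Big)^{p^*-1}.$$
By induction on $i$, it converges pointwise to a solution $g\ge0$ of the eigenequation. The limiting recursion gives $g_i>g_{i+1}\ge0$, so $g$ is positive.

(3) The monotonicity of $\bar\delta_n$ follows from Theorem 1(2), applied to each pair $(\ell,M)$. By Theorem 1(1), only the lower bound for $\delta_n^*$ remains.

Consider the problem on $\{0,\dots,M\}$ with $\hat\nu_M$ replaced by $\hat\nu_M+\hat\nu_{M+1}$. Its eigenvalue is at most $\lambda_p^{(M)}$, and its operator is dominated by $T_{M+1}$. Proposition 10 therefore gives $\ell\le M$ such that $h=f^{(1,\ell,M+1)}$ satisfies
$$(T_{M+1}^kh/h)^{p-1}\ge(40k)^{-\beta}(\lambda_p^{(M)})^{-k}$$
at the point $\ell$.

The left side is smallest at $\ell$. Indeed, on $[0,\ell]$ the function $h$ is constant and $T_{M+1}^kh$ decreases. For $i\ge\ell$, the ratio $T_{M+1}^kh(i)/h_i$ is the $\hat\nu$-average over $[i,M+1]$ of an increasing sequence, so it increases with $i$.

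For large $n$ we may thus apply Lemma 8(2) with $k=\lceil\sqrt{n\log n}\,\rceil\le n/2$ and $\Delta=\beta\log(40k)$. Then let $M\to\infty$. Small $n$ are covered by enlarging $C_p$. ∎

It remains to prove Theorem 4. In the example below, the iterates relative to $g$ are still bounded at one endpoint after $N\log N$ steps. A large value, carried from the other end of the interval, then arrives within a much shorter time.

**Proof of Theorem 4.** Put
$$r=\max\{p,p^*\}-1>1,\qquad s=\frac{r^2}{r^2-1},\qquad\eta=\frac{2\log r}{r+1},$$
$$H(x)=s(e^{-x}-1)+\frac{s-1}r(e^{rx}-1),\qquad\theta=\frac{2(H(\eta)+\eta)}\eta,\qquad a_p=\frac{1+\theta}{2+\theta}.\tag{8}$$
We have $H(0)=0$, $H'(0)=-1$ and $H'(\eta)=0$. Also $H''>0$, and $H'''(x)=s(e^{rx}-e^{-x})>0$ for $x>0$. Hence $-\eta<H(\eta)<-\eta/2$, that is, $0<\theta<1$. Moreover $(H(x)+x)/x^2$ increases, so
$$-H(\eta y)\ge\eta y-\tfrac12\theta\eta y^2,\qquad0\le y\le1.\tag{9}$$
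Since $(s-1)e^{r\eta}\le s$, we have $\theta\le s(\eta+2/(r\eta))$, which tends to $0$ as $r\to\infty$. This proves the stated range and limits of $a_p$.

In steps (a)–(c) we assume $p>2$, so that $r=p-1=\beta$ and $q=1$.

(a) *Construction.* Fix $\kappa\in(2+\theta,3)$ and let $N$ be large. Implied constants depend only on $p$ and $\kappa$. Put
$$L=\lceil\log^2N\rceil,\qquad\tau_j=(j/N)^{1/\kappa}N\log N,\qquad t_j=\tau_j-\tau_{j-1},\qquad\varepsilon=\frac1{L^2\tau_L}.$$
For $L<j\le N$, we have $t_j=\frac{\tau_j}{\kappa j}(1+O(1/j))$ and $t_j\ge\kappa^{-1}\log N$.

Label the sites in reverse order, $j=N-i$. In (1), $A$ now moves from $j$ to $j-1$ and $B$ from $j$ to $j+1$. Also $\alpha_0=\gamma_N=0$ and $m_j\alpha_j=m_{j-1}\gamma_{j-1}$. Choose
$$\alpha_j=\frac s{t_j+s},\qquad\gamma_{j-1}=\frac{s-1}{t_j+s-1}\qquad(L<j\le N),$$
$$\alpha_L=\varepsilon,\qquad\alpha_j=L\varepsilon\quad(1\le j<L),\qquad\gamma_j=L\varepsilon\quad(0\le j<L).$$
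All these numbers are at most $1/2$. Normalize $m_L=1$. Then $m_j=1/L$ for $j<L$, and $r\le m_{j-1}/m_j\le r^2=e^{p\eta}$ for $j>L$. So $\sum_jm_j=O(1)$, and $w:=m^{-1/p}$ satisfies
$$w_j=L^{1/p}\quad(j<L),\qquad r^{(j-L)/p}\le w_j\le e^{\eta(j-L)}\quad(j\ge L).$$
Let $n_1=\lceil\tau_N\rceil$ and $n_2=n_1+\lceil L^4\tau_L\rceil$. We shall prove that, as $N\to\infty$,
$$S^{n_1}w(N)=O(1),\qquad S^{n_2}w(N)\to\infty.\tag{10}$$

(b) *The contribution of $w\mathbb 1_{\ge L}$.* Let $Q(\tau)=N(\tau/\tau_N)^\kappa$, so that $Q(\tau_j)=j$. For real $n\ge0$ and $\tau>0$, put $x=\min\{n/\tau,1\}$, $y=1-x$ and
$$U(\tau,n)=\eta Q(\tau)\Big(1-\frac{\kappa x-x^\kappa}{\kappa-1}\Big).$$
This function is $C^1$ and vanishes for $n\ge\tau$. Since $(1-y)^{\kappa-2}\le1-(\kappa-2)y$, it satisfies
$$\partial_\tau U=\eta Q'y,\qquad-\partial_nU=\eta Q'\,\frac{1-(1-y)^{\kappa-1}}{\kappa-1}\le\eta Q'\Big(y-\frac{\kappa-2}2y^2\Big).\tag{11}$$
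With a constant $C>0$ to be chosen, define
$$X_n(j)=(n+1)^Ce^{U(\tau_j,n)},\qquad Y_n(j)=X_n(j)+\frac s{t_j}\big(X_n(j)-X_n(j-1)\big).$$
We claim that, for $L<j\le N$ and integers $n\ge1$,
$$\begin{aligned}X_n(j)&=(1-\alpha_j)Y_n(j)+\alpha_jX_n(j-1),\\ Y_n(j)^r&\ge(1-\gamma_j)X_{n-1}(j)^r+\gamma_jY_n(j+1)^r.\end{aligned}\tag{12}$$

The equality is the definition of $Y_n$. The inequality is clear if $n-1\ge\tau_{j+1}$, because all values of $U$ involved are then zero. So assume $n-1<\tau_{j+1}$. For $j<N$, the inequality reads
$$\log\frac{X_{n-1}(j)}{X_n(j)}\le\log\frac{Y_n(j)}{X_n(j)}+\frac1r\log\Big[1-\frac{s-1}{t_{j+1}}\Big(\frac{Y_n(j+1)^r}{Y_n(j)^r}-1\Big)\Big].\tag{13}$$

The function $y$ varies by $O(1/j)$ on $[\tau_{j-1},\tau_{j+1}]\times[n-1,n]$. Evaluate it at $(\tau_j,n)$. By (11), both $\log(X_n(j)/X_n(j-1))$ and $\log(X_n(j+1)/X_n(j))$ equal $\eta y+O(1/j)$. Hence so does $\log(Y_n(j+1)/Y_n(j))$. Expanding the logarithms, we see that the right side of (13) is
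$$t_j^{-1}\big[-H(\eta y)+O(1/j)+O(y^2/t_j)\big].$$
For $j=N$ the last term of (13) is absent. This expression is then still a lower bound, because $s(1-e^{-\eta y})\ge-H(\eta y)$.

By (11), the left side of (13) is at most
$$t_j^{-1}\Big[\eta y-\frac{\kappa-2}2\eta y^2+O(1/j)\Big]-\frac C{n+1}.$$
Now use (9). Since $\kappa-2>\theta$ and $t_j\ge\kappa^{-1}\log N$, the error $O(y^2/t_j)$ is absorbed for large $N$. The other errors contribute $O(1/(jt_j))=O(1/\tau_j)=O(1/(n+1))$. They are absorbed by a large $C$ independent of $N$. This proves (12).

Let $\chi_n=S^n(w\mathbb 1_{\ge L})$ and $\xi_n=(B\chi_{n-1}^r)^{1/r}$, so that $\chi_n=A\xi_n$. By (5) and the invariance of $\pi$,
$$\chi_n(L)^r\le\pi_L^{-1}\sum_{j\ge L}\pi_jw_j^r\le2\sum_{j\ge L}w_j^{-1}\le K^r$$
for a constant $K$. We show by induction on $n$ that $\chi_n\le K+e^{-\eta L}X_n$ on $[L,N]$. This holds for $n=0$, since $X_0(j)=e^{\eta j}$.

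Suppose it holds for $n-1$. Going down from $j=N$, the recursion (1), the inequality in (12) and Minkowski's inequality give $\xi_n\le K+e^{-\eta L}Y_n$ on $(L,N]$. Going up from $j=L$, the recursion (1) and the equality in (12) give the bound for $\chi_n$. In particular,
$$S^{n_1}(w\mathbb 1_{\ge L})(N)\le K+e^{-\eta L}(n_1+1)^C=O(1).\tag{14}$$

(c) *The contribution of $w\mathbb 1_{<L}$.* We realize $P=AB$ by a particle with two phases and a clock.

- From $(j,A)$ it moves to $(j-1,A)$ with probability $\alpha_j$, and otherwise to $(j,B)$.
- From $(j,B)$ it moves to $(j+1,B)$ with probability $\gamma_j$. Otherwise it moves to $(j,A)$ and the clock advances by one.

Start at $(N,A)$ with the clock at $0$. The position when the clock turns to $n$ has law $P^n(N,\cdot)$. Let $R_b$ be the clock reading at the first arrival at a site $b<N$. This arrival occurs in phase $A$.

For a particle started at $(c,A)$ and stopped at $b<c$, let $v_j$ and $v_j'$ be the expected numbers of visits to $(j,A)$ and $(j,B)$ before stopping. Counting net crossings of the edge $\{j-1,j\}$, and arrivals at $(j,B)$, gives for $j>b$
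$$\alpha_jv_j-\gamma_{j-1}v_{j-1}'=\mathbb 1_{j\le c},\qquad v_j'=(1-\alpha_j)v_j+\gamma_{j-1}v_{j-1}'.$$
Since $v_b'=0$ and $m_j\alpha_j=m_{j-1}\gamma_{j-1}$, induction on $j$ yields
$$v_j'\le v_j\le m_j\sum_{b<l\le j\wedge c}\frac1{m_l\alpha_l}.\tag{15}$$

For $(c,b)=(N,L)$, this gives $v_j\le\sum_{L<l\le j}r^{l-j}(1+t_l/s)=O(t_j)$, because $t_l/t_{l+1}=1+O(1/L)$. Consider the process
$$Z=\text{clock}+\tau_{\text{position}}+s\,\mathbb 1_{\{\text{phase }B\}}$$
until the arrival at $L$. From $(j,A)$ its increment has mean $0$ and variance $st_j$. From $(j,B)$ with $j<N$ it has mean $0$ and variance $(s-1)t_{j+1}$. From $(N,B)$ it equals $1-s$. By the orthogonality of martingale increments and $\kappa>2$,
$$\mathbb E|R_L+\tau_L-\tau_N|=O\Big(t_N+\Big(\sum_{j>L}t_j^2\Big)^{1/2}\Big)=O(\tau_L).$$
Thus $\mathbb E|R_L-n_1|=O(\tau_L)$.

The state $(L,A)$ is visited at most once per clock reading, and each visit leads to $L-1$ with probability $\varepsilon$. Therefore
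$$P^{n_1}\mathbb 1_{<L}(N)\le\varepsilon\,\mathbb E(n_1-R_L)_+=O(L^{-2}).$$
By (5), $S^{n_1}(w\mathbb 1_{<L})(N)^r=O(L^{r/p-2})$, which tends to $0$. With (14) and (3), this proves the first half of (10).

For $(c,b)=(L,0)$, estimate (15) gives $\mathbb E(R_0-R_L)\le(L/\varepsilon)\sum_jm_j=O(L^3\tau_L)$. Hence $\mathbb P(R_0<n_2)\to1$. The averaging operators $A$ and $B$ preserve monotonicity. So $P^n\mathbb 1_{<L}$ is largest at $0$, and its value there is at least its $\pi$-average $\pi[0,L-1]/\pi[0,N]$. This average is bounded below by a positive constant. By the strong Markov property, so is $P^{n_2}\mathbb 1_{<L}(N)$. Then (5) gives
$$S^{n_2}w(N)\ge L^{1/p}P^{n_2}\mathbb 1_{<L}(N)\to\infty,$$
which completes the proof of (10).

(d) *Conclusion.* For any problem written in the form (1), we have $\varphi=g\,A(G^{1-p^*})$. Since $G$ increases in the direction in which $A$ moves, the standard initial function satisfies
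$$(1-\alpha)^{1/p^*}m^{-1/p}\le f/g\le m^{-1/p}.\tag{16}$$
Moreover, $(f^{(n_2+1)}/f^{(n_1+1)})^{p-1}\le\delta_N^{\,n_2-n_1}$, because $N\le n_1$. For $p>2$, (16) gives $w/2\le f/g\le w$. So (10) implies
$$\delta_N^{\,n_2-n_1}\to\infty.\tag{17}$$

For $p<2$, let $A,B,S,m,w$ be as constructed above for the exponent $p^*$. Define a problem with exponent $p$ on the sites $i=j$ by exchanging the sequences $\alpha$ and $\gamma$. This exchanges the two operators in (1) and keeps $m$. By (2), the functions $\psi_n=(f^{(n+1)}/g)^{p-1}$ of the new problem satisfy $\psi_{n+1}=(B(A\psi_n)^r)^{1/r}$. Hence $A\psi_n=S^n(A\psi_0)$.

By (16), $w/2\le\psi_0\le w$. Also $w/2\le Aw\le2w$, because $w$ is constant below $L$, $Aw(L)\le1+\varepsilon L$, and $w$ increases on $[L,N]$. So $w/4\le A\psi_0\le2w$. Applying $A$ to $\psi_{n_2}\le\delta_N^{\,n_2-n_1}\psi_{n_1}$ and using (10), we obtain (17) again.

In both cases $\lambda_p=1$, and (17) gives, for large $N$,
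$$\delta_N-1\ge\log\delta_N\ge\frac1{n_2-n_1}=N^{-(1-1/\kappa)-o(1)}.$$
As $\kappa\downarrow2+\theta$, the exponent $1-1/\kappa$ decreases to $a_p$. ∎

## 4 Results on the dual boundary condition (DN-case)

Now let $E=\{k\in\mathbb Z:1\le k<N+1\}$ with $N\le\infty$. Let $1/\lambda_p$ be the optimal constant in
$$\mu(|f|^p)\le\lambda_p^{-1}\sum_{k\in E}\nu_k|f_k-f_{k-1}|^p,\qquad f_0=0,$$
and put
$$Tf(i)=\sum_{j=1}^i\hat\nu_j\Big(\sum_{k=j}^N\mu_kf_k^{p-1}\Big)^{p^*-1}.$$
Define $I\!I$, admissibility, $f^{(n)}$, $\delta_n$ and $\delta_n'$ from this operator as before. The standard initial function is now $\hat\nu[1,\cdot]^{1/p^*}$; see [8; §4] and [12; §4].

**Theorem 11.** *Theorems 2 and 4 hold in the DN-case, the latter on $\{1,\dots,n+1\}$. If $1<p<\infty$, $N\le\infty$, $\lambda_p>0$ and $f=\hat\nu[1,\cdot]^{1/p^*}$, then*
$$1\le\lambda_p\delta_n\le1+C_p\sqrt{\log n/n},\qquad n\ge2,$$
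*and $I\!I_i(f^{(n)})\to1/\lambda_p$ for every $i\in E$.*

**Proof.** For $N<\infty$, the reflection $i\mapsto N-i$ turns the problem and its standard initial function into those of Section 1. This gives all the assertions for finite $N$, including Example 6 and Theorem 4.

Let $N=\infty$. The operators $T_M$ again increase to $T$. Also $\lambda_p^{(M)}\downarrow\lambda_p$, because the norm of the Hardy operator is the supremum of the norms of its finite sections. Hence Propositions 7 and 9 pass to the limit, and so does the bound $1/\lambda_p\le\sup I\!I(h)$ for $h>0$. Inequality (3) holds for the same reason as before. The proofs of Lemma 8, Theorem 2, Theorem 3(1) and the first assertion of Theorem 3(2) now apply without change. ∎

## References

1. Aronson, D.G. and Bénilan, P. (1979). Régularité des solutions de l'équation des milieux poreux dans $\mathbb R^N$. C. R. Acad. Sci. Paris 288, 103–105.
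2. Bhaskara, A. and Vijayaraghavan, A. (2011). Approximating matrix $p$-norms. Proc. 22nd ACM–SIAM Symposium on Discrete Algorithms, 497–511.
3. Biezuner, R.J., Ercole, G. and Martins, E.M. (2009). Computing the first eigenvalue of the $p$-Laplacian via the inverse power method. J. Funct. Anal. 257, 243–270.
4. Boyd, D.W. (1974). The power method for $\ell^p$ norms. Linear Algebra Appl. 9, 95–101.
5. Bravo, M. and Cominetti, R. (2016). Sharp convergence rates for averaged nonexpansive maps. arXiv:1606.05300.
6. Chen, M.F. (2001). Variational formulas and approximation theorems for the first eigenvalue in dimension one. Sci. China Ser. A 44, 409–418.
7. Chen, M.F. (2010). Speed of stability for birth–death processes. Front. Math. China 5, 379–515.
8. Chen, M.F., Wang, L.D. and Zhang, Y.H. (2014). Mixed eigenvalues of discrete $p$-Laplacian. Front. Math. China 9, 1261–1292.
9. Coulhon, T. and Grigor'yan, A. (1997). On-diagonal lower bounds for heat kernels and Markov chains. Duke Math. J. 89, 133–199.
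10. Ercole, G. (2017). Solving an abstract nonlinear eigenvalue problem by the inverse iteration method. arXiv:1708.00116.
11. Hynd, R. and Lindgren, E. (2016). Inverse iteration for $p$-ground states. Proc. Amer. Math. Soc. 144, 2121–2131.
12. Li, Y.S. (2018). Approximation theorem for principal eigenvalue of discrete $p$-Laplacian. Front. Math. China, doi:10.1007/s11464-018-0717-9; arXiv:1807.09911.
13. Pirazzini, M. and Spielman, D.A. (2026). A fast and accurate algorithm for the $p\to q$ norm of sparse non-negative matrices. arXiv:2611.09601.
14. Reich, S. and Shafrir, I. (1987). The asymptotic behavior of firmly nonexpansive mappings. Proc. Amer. Math. Soc. 101, 246–250.
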